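\documentclass[onecolumn]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\textbf{Finding the weak cuts of a stabiliser state\\ takes fewer copies than learning it}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many copies of an unknown pure stabiliser state, whose qubits are shared among $n$ parties, are needed to determine its entanglement across all $2^n$ cuts at once. We show that $O(\sqrt n+r)$ copies suffice to estimate every entanglement entropy, capped at $r$ ebits, to any fixed relative accuracy, and that this is optimal for $1\le r\le n/4$. The algorithm uses Bell measurements and runs in polynomial time. With unbounded classical computation, $O(\sqrt n+r\log n)$ copies give the capped entropies exactly. In particular, testing whether an $n$-qubit graph state is bipartite product, or finding the connected components of its graph, takes $\Theta(\sqrt n)$ copies, whereas learning the state takes $\Theta(n)$. The saving disappears if the tester must always accept bipartite product states. Our main technique uses the cuts that wrongly appear unentangled to compute stabilisers outside the group generated by the samples.
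\end{abstract}

\tableofcontents

\section{Introduction}

The most basic description of the entanglement in a multipartite pure state is the list of its entanglement entropies, one for each way of cutting the parties into two groups. The small entries of this list are of particular interest. They say whether the state is genuinely multipartite entangled, how it factorises if it is not, and where its bottlenecks lie as a resource for a network or a measurement based computation. The states used in these settings are typically stabiliser states, and often graph states \cite{HEB04}.

Property testing asks whether such features can be extracted from fewer copies than are needed to learn the state. At constant distance, $O(1)$ copies suffice to test whether a pure state is fully product \cite{HM13}, and $O(n)$ copies suffice to test whether it is \emph{bipartite product} (BP), that is, product across some non-trivial cut \cite{HLM17}. The cut can also be located efficiently with $O(n)$ copies, when each factor is far from BP \cite{BGW24,HEC25,LCEB26}. Jones and Montanaro \cite{JM24} proved that testing BP requires $\Omega(n/\log n)$ copies. They observed that a graph state is BP exactly when its graph is disconnected, and left open whether the promise of a graph state reduces the cost.

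In this paper we ask a broader question: \emph{how much of the entire list of entropies of a stabiliser state can be determined before the state itself can be learned?} We formalise this as follows.

\begin{definition}
An \emph{$n$-partite stabiliser state} is a pure stabiliser state of $q\ge n$ qubits, divided in a known way among $n$ parties. For a \emph{cut} $S\subseteq[n]$, let $E(S)$ be the entropy in bits of the reduced state of the parties in $S$. For an integer $r\ge1$ and $0\le\epsilon\le\frac12$, an \emph{$(r,\epsilon)$-profile} of the state is a function $\hat E$ such that
\[
(1-\epsilon)\min\{E(S),r\}\;\le\;\hat E(S)\;\le\;E(S)\qquad\text{for every } S\subseteq[n].
\]
\end{definition}

A stabiliser state can be learned from $\Theta(q)$ copies \cite{Mon17}, after which any entropy can be computed by linear algebra \cite{FCY04}. Grewal, Iyer, Kretschmer and Liang \cite{GIKL24} extend this approach to states with a large stabiliser group, which they first learn. Bell sampling has also been used to find product structure hidden by a Clifford circuit \cite{Hau26,AJEB26}, and to learn sparse graphs from few copies \cite{MS22}. To our knowledge, no algorithm using $o(n)$ copies was known even for deciding connectivity of an arbitrary graph state. Our main result is the following.

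\begin{theorem}\label{thm:main}
Suppose we are given copies of an unknown $n$-partite stabiliser state of $q$ qubits.
\begin{enumerate}[(i)]
\item For $0<\epsilon\le\frac12$ and $2^{-n}\le\delta\le\frac13$, an $(r,\epsilon)$-profile can be found with probability at least $1-\delta$ from
\[
O\big(\sqrt n/\epsilon+r+\log(1/\delta)\big)
\]
copies. The algorithm makes Bell measurements on pairs of copies and runs in time $\mathrm{poly}(q,r,1/\epsilon)$. Its output can be evaluated on any cut in time $\mathrm{poly}(q)$.
\item An $(r,0)$-profile can be found with probability at least $\frac23$ from $O(\sqrt n+r\log n)$ copies, using the same measurements and unbounded classical computation.
\item For $1\le r\le n/4$, finding an $(r,\frac12)$-profile with probability at least $\frac23$ requires $\Omega(\sqrt n+r)$ copies. This holds for arbitrary joint measurements, and even for $n$-qubit graph states.
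\end{enumerate}
\end{theorem}

So on the order of $\sqrt n$ copies are needed to tell whether any non-trivial entropy vanishes, and a constant factor more reveals all of them: approximately up to $\sqrt n$ ebits, and exactly up to $\sqrt n/\log n$ ebits. The number of copies does not depend on how many qubits each party holds. We now describe the consequences for the two applications considered in \cite{JM24}.

The first is bipartite productness. A connected graph state is at trace distance at least $1/\sqrt2$ from every BP state, so no distance parameter is needed here. A \emph{tester for graph states} must accept each disconnected graph, and reject each connected graph, with probability at least $\frac23$.

\begin{theorem}\label{thm:graph}~
\begin{enumerate}[(i)]
\item The finest partition of the parties across which an $n$-partite stabiliser state is product can be found with probability at least $\frac23$, in polynomial time, from $O(\sqrt n)$ copies. For a graph state this is the partition into connected components.
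\item Every tester for $n$-qubit graph states uses at least $(1-o(1))\sqrt{2n}$ copies.
\item If the tester must accept each disconnected graph with probability at least $1-\delta$, where $0\le\delta\le\frac13$, then the optimal number of copies is $\Theta(\min\{n,\sqrt n+\log(1/\delta)\})$.
\end{enumerate}
\end{theorem}

Thus the promise of a graph state gives a nearly quadratic saving over the lower bound of \cite{JM24}. Jones and Montanaro also asked whether their bound for general states can be raised to $\Omega(n)$. Taking $\delta=0$ in (iii) shows that it can for testers that always accept BP states.

The second application is the \emph{generalised geometric measure of entanglement} $E_G$, which is one minus the largest squared overlap with a BP state. Stabiliser states have flat Schmidt spectra, so
\[
E_G=1-2^{-\min_{S\ne\emptyset,[n]}E(S)}.
\]
By Theorem~\ref{thm:main}(ii), $O(\sqrt n+r\log n)$ copies of an $n$-partite stabiliser state determine $E_G$ to within $2^{-r}$.

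Our proof of Theorem~\ref{thm:main}(i) has three steps.
\begin{enumerate}[(i)]
\item We sample $O(\sqrt n)$ random stabilisers. If $S$ is a product cut, their restrictions to $S$ commute, and each \emph{pair} of samples gives a linear equation for $S$. Every solution has entropy $O(\sqrt n)$ (Lemma~\ref{lem:sketch}).
\item The solutions need not be product cuts. For the GHZ state, any $n-2$ stabilisers have commuting restrictions to some non-trivial cut, namely one meeting each of their $Z$-parts evenly. We use the solutions to build an explicit linear map that preserves the unknown stabiliser group. Iterating it yields enough new stabilisers to find the entropy of every solution (Lemma~\ref{lem:amplify}).
\item Given these stabilisers, cuts that differ by a solution can be treated together. A union bound over the resulting classes then succeeds with few further samples.
\end{enumerate}

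Step (ii) is the main new idea. That pairwise products of $\sqrt n$ random vectors can span $n$ dimensions is familiar from squares of linear codes \cite{CCMZ15}. The analysis of step (ii) borrows from displacement rank \cite{KKM79} and from the Hautus test for controllability \cite{Hau69}. The exact algorithm also uses a structure theorem for cuts of small value \cite{BPP25,OS26}. Our $\sqrt n$ lower bound follows \cite{JM24} in planting a random cut in a random ensemble, and our $\Omega(r)$ bound uses the polynomial method in the manner of \cite{KNP05}.

\subsection{Mathematical Preliminaries}

We write $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, take logarithms to base $2$, and assume $n\ge3$. Cuts are identified with their indicator vectors in $\F^n$, so $S+T$ is the symmetric difference. The graph state of a graph $G$ on $[n]$ is
\begin{equation}\label{eq:graph}
\ket G=2^{-n/2}\sum_{x\in\F^n}(-1)^{\sum_{\{i,j\}\in G}x_ix_j}\ket x .
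\end{equation}
For this state, $E(S)$ is the rank over $\F$ of the $S\times S^c$ block of the adjacency matrix \cite{HEB04}.

Pauli operators on $q$ qubits, up to phase, form the space $\F^{2q}$. It carries a symplectic form $\omega$, which vanishes exactly on commuting pairs. The stabilisers of our state form a subspace $L=L^\perp$ of dimension $q$. Measuring two copies in the Bell basis gives a uniformly random element of a fixed coset of $L$ \cite{Mon17}. By subtracting the first outcome from the others, we obtain $m$ independent uniform elements of $L$ from $2m+2$ copies. We call these \emph{samples}.

For a vector $s$ of $n$ scalars, let $\Lambda_s$ multiply the coordinates belonging to party $i$ by $s_i$, and put
\[
\omega_s(g,h)=\omega(\Lambda_sg,h).
\]
This form is alternating, and depends linearly on $s$. For a cut $S$, the map $\Lambda_S$ restricts a Pauli operator to $S$. Let $L_S$ be the space of elements of $L$ supported on $S$. Since $L=L^\perp$, the radical of $\omega_S$ on $L$ is
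\[
Z_S=\{g\in L:\Lambda_Sg\in L\}=L_S\oplus L_{S^c}.
\]
The entropy formula of \cite{FCY04} states that
\begin{equation}\label{eq:entropy}
2E(S)=\dim L/Z_S=\rank(\omega_S|_L).
\end{equation}
In particular $E$ is integer valued, and $E(S+T)\le E(S)+E(T)$.

For a subspace $R\subseteq L$, define $E_R(S)=\frac12\rank(\omega_S|_R)$. Restricting a bilinear form to a hyperplane lowers its rank by at most two, so
\begin{equation}\label{eq:restrict}
E(S)-\codim(R+Z_S)\;\le\;E_R(S)\;\le\;E(S),
\end{equation}
where $\codim$ denotes codimension in $L$. Finally, we use two standard estimates, proved in Appendix~\ref{app:random}.

\begin{fact}\label{fact:random}~
\begin{enumerate}[(i)]
\item For $0\le t\le\min\{a,b\}$, a uniformly random $a\times b$ matrix over $\F$ has rank at most $t$ with probability at most $4\cdot2^{-(a-t)(b-t)}$.
\item Let $W$ be a vector space of dimension at most $w$ over a field containing $\F$, and let $\phi:L\to W$ be an $\F$-linear map whose image spans $W$. The images of $\ell$ samples fail to span $W$ with probability at most $2^w(3/4)^\ell$.
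\end{enumerate}
\end{fact}

\section{Results}

We begin with the three ingredients of our proofs. Throughout, $u=\lceil\sqrt{2n+5}\,\rceil$. The first lemma says that few samples detect every highly entangled cut.

\begin{lemma}\label{lem:sketch}
Let $r\ge0$ and $m\ge2r+2u$ be integers. Draw samples $g_1,\dots,g_m,h_1,\dots,h_m$, and let $M_S$ be the $m\times m$ matrix with entries $\omega_S(g_a,h_b)$. With probability at least $1-2^{-n-2}$, every cut with $E(S)\ge r+u$ has $\rank M_S>2r$.
\end{lemma}

The second handles a whole linear space of weakly entangled cuts, at a cost that does not depend on its dimension.

\begin{lemma}\label{lem:amplify}
Suppose we are given $K\ge1$, $0<\delta<1$, and a basis of a subspace $V\subseteq\F^n$ with $E(S)\le K$ for all $S\in V$. Let $N=\bigcap_{S\in V}Z_S$. From $O(K+\log(n/\delta))$ samples, and in time $\mathrm{poly}(q,K,\log(1/\delta))$, we can compute a subspace $R$ which with probability at least $1-\delta$ satisfies
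\[
R\subseteq L\qquad\text{and}\qquad R+N=L.
\]
In that case $E_R(S)=E(S)$ for all $S\in V$.
\end{lemma}

The third is used for the lower bounds.

\begin{lemma}\label{lem:distance}
Let $G$ be a uniformly random graph on $[n]$, let $S\subseteq[n]$ be independent and uniformly random, and let $G_S$ be $G$ with all edges between $S$ and $S^c$ deleted. Put
\[
\rho=\Ex_G\proj G^{\otimes k},\qquad\sigma=\Ex_{G,S}\proj{G_S}^{\otimes k}.
\]
If $0<\eta<1$ is fixed and $k\le(1-\eta)\sqrt{2n}$, then $D(\rho,\sigma)\to0$ as $n\to\infty$.
\end{lemma}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $m=\lceil\max\{2r+2u,\ 18u/\epsilon,\ 2\log(16/\delta)\}\rceil$. The algorithm uses fresh samples in each of the following steps.
\begin{enumerate}
\item From $4u$ samples, form the linear map $S\mapsto M_S$ of Lemma~\ref{lem:sketch}, with matrices of size $2u\times2u$. Compute its kernel $V$.
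\item Apply Lemma~\ref{lem:amplify} to $V$, with $K=u$ and failure probability $\delta/4$, to obtain $R$.
\item Let $F$ be the span of $2m$ further samples. Output a basis of $R+F$, which defines $\hat E=E_{R+F}$.
\end{enumerate}
The bounds on copies and time are immediate. By Lemma~\ref{lem:sketch} with $r=0$, every $S\in V$ has $E(S)<u$, except with probability $2^{-n-2}\le\delta/4$. Fix outcomes of the first two steps for which this holds, $R\subseteq L$ and $R+N=L$. Then $\hat E\le E$ by \eqref{eq:restrict}. Applying Lemma~\ref{lem:sketch} to the samples of step 3, we also have $\hat E(S)>r$ whenever $E(S)\ge r+u$, except with probability $\delta/4$.

It remains to treat cuts with $1\le E(S)<r+u$. For these we define
\[
Y_S=R+(N\cap Z_S)\subseteq R+Z_S.
\]
Since $R+N=L$, we have $\codim Y_S\le\dim N/(N\cap Z_S)\le2E(S)$. Moreover, \emph{$Y_S$ depends only on the coset $S+V$}. Indeed, if $g\in N$ and $T\in V$ then $\Lambda_Tg\in L$, so $\Lambda_{S+T}g\in L$ if and only if $\Lambda_Sg\in L$.

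The coset $S+V$ is determined by the matrix $M_S$ of step 1. If $E(S)=e$, this matrix has rank at most $2e$, so it is the product of a $2u\times2e$ and a $2e\times2u$ matrix. Hence the cuts of entropy $e$ give at most $2^{8ue}$ distinct spaces $Y_S$.

Fix one of them, of codimension $z\le2e\le m$, and let $j=\lfloor\epsilon e\rfloor+1\ge(1+\epsilon e)/2$. The images in $L/Y_S$ of the samples of step 3 form a uniformly random $z\times2m$ matrix. By Fact~\ref{fact:random}(i),
\[
\Pr[\codim(Y_S+F)\ge j]\le4\cdot2^{-j(2m-z+j)}\le4\cdot2^{-m/2-\epsilon em/2}.
\]
Summing over all these spaces, the probability that any such event occurs is at most
\[
4\cdot2^{-m/2}\sum_{e\ge1}2^{8ue-\epsilon em/2}\le\frac\delta4\sum_{e\ge1}2^{-ue}\le\frac\delta4.
\]
If none occurs, then $\codim(R+F+Z_S)\le\epsilon E(S)$ for all the remaining cuts, and \eqref{eq:restrict} gives $\hat E(S)\ge(1-\epsilon)E(S)$. The four failure probabilities sum to at most $\delta$.
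\end{proof}

To pass to exact values we use the following form of a theorem of Oum and Soko{\l}owski \cite{OS26}, which extends one of Boja\'nczyk et al.\ \cite{BPP25}. As we need the bound uniformly in $r$, Appendix~\ref{app:cover} gives a proof along their lines.

\begin{fact}\label{fact:cover}
For any $n$-partite stabiliser state and integer $r\ge0$, the set $\{S:E(S)\le r\}$ is a union of at most $(n+1)^{4r}$ affine subspaces of $\F^n$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use part (i) to find a $(9r,\frac12)$-profile $\hat E$, with failure probability $\frac16$. Then search exhaustively for a list of at most $(n+1)^{8r}$ linear subspaces of $\F^n$ that cover $\{S:\hat E(S)<r\}$, and on each of which $\hat E\le4r$.

Such a list exists. If $\hat E(S)<r$ then $E(S)<2r$, and Fact~\ref{fact:cover} covers these cuts by at most $(n+1)^{8r}$ affine subspaces $Q$ on which $E\le2r$. The linear span of $Q$ is $Q\cup(Q+Q)$, and there $\hat E\le E\le4r$.

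Whichever list is found, $\hat E\le4r$ implies $E\le8r$ on each of its members. Apply Lemma~\ref{lem:amplify} to every member, with $K=8r$ and failure probability $\frac16(n+1)^{-8r}$, using one common set of $O(r\log n)$ fresh samples. With probability at least $\frac56$ this gives $E(S)$ for every covered cut. Any other cut has $E(S)\ge\hat E(S)\ge r$, and we assign it the value $r$.
\end{proof}

For the dependence on $r$ in the lower bound we need an interpolation estimate, proved in Appendix~\ref{app:poly}.

\begin{fact}\label{fact:poly}
Let $P$ be a polynomial of degree at most $d$ with $|P(2^{-j})|\le1$ for $j=0,\dots,d$. Then $|P(x)-P(0)|\le4(d+1)2^{d+1}x$ for $0\le x\le2^{-d}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
In Lemma~\ref{lem:distance}, the graph $G$ is connected with probability $1-o(1)$, while $G_S$ is disconnected with probability at least $1-2^{1-n}$. A tester for graph states using $k$ copies therefore forces $D(\rho,\sigma)\ge\frac13-o(1)$, and so
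\begin{equation}\label{eq:sqrt}
k\ge(1-o(1))\sqrt{2n}.
\end{equation}
Any profile has the same zeros as $E$, so the same bound applies to finding a profile.

It remains to prove $k=\Omega(r)$, where we may assume $r\ge3$. Take bipartite graphs with $2r$ vertices on each side and biadjacency matrix $A$, leaving all other vertices isolated. If $S$ is one side, then $E(S)=\rank A$. Let $f(A)$ be the probability that the output satisfies $\hat E(S)\ge r/2$. By \eqref{eq:graph}, $f$ is a linear combination of functions $(-1)^{\sum_{ij}A_{ij}\Delta_{ij}}$ with $\rank\Delta\le2k$.

Let $A$ be the sum of $t\ge0$ independent matrices $vw^T$, with $v,w$ uniform in $\F^{2r}$. The function indexed by $\Delta$ then has mean $2^{-t\rank\Delta}$. So the mean of $f$ is $P(2^{-t})$ for a single polynomial $P$ of degree at most $2k$, and $P(0)$ is the mean of $f$ for uniform $A$. A uniform $A$ has rank greater than $r$ with probability at least $\frac{127}{128}$, by Fact~\ref{fact:random}(i), so $P(0)\ge\frac12$. For $t=\lfloor r/3\rfloor$ we have $\rank A<r/2$, so $P(2^{-t})\le\frac13$. By Fact~\ref{fact:poly}, either $2k>t$ or $\frac16\le4(2k+1)2^{2k+1-t}$. In both cases $k=\Omega(r)$.
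\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}

\begin{proof}
For (i), run the algorithm of Theorem~\ref{thm:main}(i) with $r=1$ and $\epsilon=\frac12$. When it succeeds, the product cuts are the solutions $S$ of the linear system $\omega_S|_{R+F}=0$. Compute a basis of the solutions. Two parties belong to the same factor exactly when no basis vector separates them. Part (ii) is \eqref{eq:sqrt}.

For (iii), the same algorithm uses $O(\sqrt n+\log(1/\delta))$ copies when $\delta\ge2^{-n}$. Alternatively, draw $n+2$ samples, and reject only if they span an $n$-dimensional space (which must be $L$) with no non-trivial product cut. This never rejects a disconnected graph. It rejects a connected graph with probability at least $\frac34$, by a union bound over the hyperplanes of $L$.

For the lower bound, we approximate $k$ copies of the complete graph state $\ket{K_n}$ by a linear combination of $k$-th tensor powers of disconnected graph states. Let $\zeta=e^{i\pi/4}$ and $\ket{y_\pm}=(\ket0\pm i\ket1)/\sqrt2$. A string of weight $w$ has sign $(-1)^{w(w-1)/2}$ in a complete graph state, and checking the four residues of $w$ modulo $4$ gives
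\begin{equation}\label{eq:clique}
\ket{K_t}=\tfrac1{\sqrt2}\big(\zeta^{-1}\ket{y_+}^{\otimes t}+\zeta\ket{y_-}^{\otimes t}\big)\qquad(t\ge1).
\end{equation}
Assume $n\ge5$. Place five fixed vertices in five different classes, and each other vertex in an independent uniformly random class. Let $H$ be the union of the cliques on the five classes, and let $\ket\Phi=\Ex_H\ket H^{\otimes k}$. For $a\in\{+,-\}^k$, write $\ket a=\ket{y_{a(1)}}\cdots\ket{y_{a(k)}}$ for a state of the $k$ copies of one vertex. By \eqref{eq:clique},
\[
\ket\Phi=2^{-5k/2}\sum_{a_1,\dots,a_5}\theta(a_1,\dots,a_5)\,\ket{a_1}\cdots\ket{a_5}\otimes\Big(\tfrac15\sum_{j=1}^5\ket{a_j}\Big)^{\otimes(n-5)}
\]
for certain phases $\theta$. Since $\zeta^{\pm5}=-\zeta^{\pm1}$, the terms with $a_1=\dots=a_5$ sum to $(-\frac14)^k\ket{K_n}^{\otimes k}$. The other terms are mutually orthogonal, there are fewer than $2^{5k}$ of them, and in each the vector $\frac15\sum_j\ket{a_j}$ has squared norm at most $\frac{17}{25}$. Hence
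\[
\big\|\ket{K_n}^{\otimes k}-(-4)^k\ket\Phi\big\|\le4^k\big(\tfrac{17}{25}\big)^{(n-5)/2}.
\]
Let $M$ be the POVM element for rejection. Every $H$ is disconnected, so $\|M^{1/2}\ket\Phi\|\le\sqrt\delta$ by the triangle inequality. It follows that
\[
\sqrt{2/3}\le\big\|M^{1/2}\ket{K_n}^{\otimes k}\big\|\le4^k\Big(\sqrt\delta+\big(\tfrac{17}{25}\big)^{(n-5)/2}\Big).
\]
Thus $k\ge\frac14\min\{\log(1/\delta),(n-5)\log\frac{25}{17}\}-1$, which together with (ii) proves (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sketch}}

\begin{proof}
Fix a cut with $E(S)=e\ge r+u$. The form $\omega_S$ is non-degenerate on $L/Z_S\cong\F^{2e}$, so $M_S=X^TY$ for independent uniformly random $2e\times m$ matrices $X$ and $Y$. By Fact~\ref{fact:random}(i), $\rank X\le2r+u$ with probability at most $4\cdot2^{-u^2}$. Given $X$ of rank $z>2r+u$, the rank of $X^TY$ is distributed as that of a uniformly random $z\times m$ matrix, so it is at most $2r$ with probability at most $4\cdot2^{-u^2}$. A union bound over cuts gives failure probability at most $2^{n+3-u^2}\le2^{-n-2}$.
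\end{proof}

\subsection{Proof of Lemma~\ref{lem:amplify}}

\begin{proof}
We first combine all of $V$ into one vector over a larger field. Let $\K=\mathbb F_{2^n}$, with basis $z_1,\dots,z_n$ over $\F$. Let $S_1,\dots,S_d$ be the given basis of $V$, and put
\[
s=z_1S_1+\dots+z_dS_d\in\K^n.
\]
Call the level sets of $s$ \emph{blocks}, and write $s_P$ for the value of $s$ on the block $P$. The $z_j$ are linearly independent, so every $S\in V$ is a union of blocks. Therefore
\[
N_0:=\bigoplus_{\text{blocks }P}L_P\subseteq N.
\]
We use a bar for the $\K$-span of a subspace of $\F^{2q}$, and extend all forms bilinearly. We still have $\bar L=\bar L^\perp$, so the radical of $\omega_s$ on $\bar L$ is
\[
Z=\{g\in\bar L:\Lambda_sg\in\bar L\}\supseteq\bar N_0 .
\]
Let $w$ be the codimension of $Z$ in $\bar L$, that is, the rank of $\omega_s$ on $\bar L$. Then $w\le4K$, by \eqref{eq:entropy} and the following fact, which is proved in Appendix~\ref{app:extension}.

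\begin{fact}\label{fact:extension}
If every $\F$-linear combination of some matrices over $\F$ has rank at most $t$, then every linear combination of them over an extension field has rank at most $2t$.
\end{fact}

\paragraph{A map that preserves the stabilisers.}
Draw $\ell$ samples, where $\ell$ is chosen below. By Fact~\ref{fact:random}(ii), they span $\bar L/Z$ except with probability $2^w(3/4)^\ell$. Assume that they do. Within their $\K$-span, compute a complement $H$ to the radical of the restriction of $\omega_s$. Then $\bar L=H\oplus Z$, and $\omega_s$ is non-degenerate on $H$. For $g\in\K^{2q}$, let $\pi g$ be the unique element of $H$ with $\omega_s(g-\pi g,h)=0$ for all $h\in H$, and define
\[
\Theta g=\Lambda_s(g-\pi g).
\]
The matrix of $\Theta$ can be computed from $s$ and $H$ alone. On $\bar L$, the map $\pi$ is the projection onto $H$ along $Z$. By the definition of $Z$, it follows that
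\begin{equation}\label{eq:theta}
\Theta\bar L\subseteq\bar L,\qquad\Theta g=\Lambda_sg\ \text{ for all }g\in Z.
\end{equation}
In particular $\Theta$ preserves $\bar N_0$, so it acts on the quotient $U=\bar L/\bar N_0$.

\paragraph{Two properties of the quotient.}
First, $\dim U\le nw$. To see this, consider the $g\in\bar L$ with $\Theta^jg\in Z$ for all $0\le j<n$. They form a subspace of codimension at most $nw$. For such $g$, \eqref{eq:theta} gives $\Lambda_s^jg=\Theta^jg\in\bar L$ for $0\le j<n$. For each block $P$, Lagrange interpolation expresses $\Lambda_P$ as a polynomial in $\Lambda_s$ of degree less than $n$. Hence $\Lambda_Pg\in\bar L$ for all $P$, which means that $g\in\bar N_0$.

Second, extend scalars to the algebraic closure of $\K$, keeping the same notation. We claim that every eigenspace of $\Theta$ on $U$ has dimension at most $w$. As $Z/\bar N_0$ has codimension $w$ in $U$, it is enough to show that it contains no eigenvector. Suppose that $g\in Z$ and $(\Theta-\lambda)g\in\bar N_0$. By \eqref{eq:theta},
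\[
(s_P-\lambda)\Lambda_Pg\in\bar L\qquad\text{for every block }P.
\]
The values $s_P$ are distinct, so $\Lambda_Pg\in\bar L$ for all blocks with at most one exception. These vectors sum to $g\in\bar L$, so there is no exception. Thus $g\in\bar N_0$, as claimed.

\paragraph{Generating the quotient.}
Draw $\ell$ further samples, and compute the smallest $\Theta$-invariant subspace $\tilde R\subseteq\K^{2q}$ containing them. By \eqref{eq:theta}, $\tilde R\subseteq\bar L$. Suppose that $\tilde R+\bar N_0\ne\bar L$. Over the algebraic closure, $\Theta$ then has an eigenvalue $\lambda$ on $\bar L/(\tilde R+\bar N_0)$, and $\Theta-\lambda$ is not surjective on this space. It follows that $\lambda$ is an eigenvalue of $\Theta$ on $U$, and that the new samples fail to span
\[
U/(\Theta-\lambda)U.
\]
By the two properties above, there are at most $nw$ such spaces, each of dimension at most $w$. They do not depend on the new samples, and each is spanned by the image of $L$. By Fact~\ref{fact:random}(ii), the total failure probability for both sets of samples is therefore at most
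\[
(1+4Kn)\,2^{4K}(3/4)^\ell,
\]
which is at most $\delta$ for some $\ell=O(K+\log(n/\delta))$.

Finally we return to $\F$. Write each vector in a basis of $\tilde R$ as $\sum_jz_jv_j$ with $v_j\in\F^{2q}$, and let $R$ be the span of all the $v_j$. As $\tilde R\subseteq\bar L$, every $v_j$ lies in $L$. Also $\bar R\supseteq\tilde R$, so $\bar R+\bar N_0=\bar L$, and comparing dimensions gives $R+N_0=L$. Hence $R+N=L$, and \eqref{eq:restrict} gives $E_R=E$ on $V$. All steps are linear algebra over $\K$, and take polynomial time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:distance}}

\begin{proof}
Index the computational basis of the $k$ copies by $k\times n$ matrices $X$, with columns $x_i\in\F^k$. Let $\Gamma(X)$ be the graph in which distinct vertices $i,j$ are adjacent when $x_i\cdot x_j=1$. For each graph $\Gamma$ that arises, let $p_\Gamma$ be the probability that $\Gamma(X)=\Gamma$ for uniform $X$, and let $\ket{v_\Gamma}$ be the normalised uniform superposition of those $X$. These vectors are orthonormal, and \eqref{eq:graph} gives
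\[
\ket G^{\otimes k}=\sum_\Gamma\sqrt{p_\Gamma}\,(-1)^{|G\cap\Gamma|}\ket{v_\Gamma}.
\]
We work in this basis. Write $\Gamma\sim_S\Gamma'$ if every edge of the symmetric difference $\Gamma+\Gamma'$ joins $S$ to $S^c$. Then $\rho$ is diagonal with entries $p_\Gamma$, and $\sigma=\Ex_S\sigma_S$, where $\sigma_S$ has entry $\sqrt{p_\Gamma p_{\Gamma'}}$ if $\Gamma\sim_S\Gamma'$ and $0$ otherwise.

Fix an integer $J$ with $2^{-J}\le\eta/2$. Call $X$ \emph{good} for $S$ if the following hold.
\begin{enumerate}[(a)]
\item Each of $S$ and $S^c$ can be partitioned into three sets, each indexing columns that span $\F^k$.
\item For $t\in\{1,J\}$ and all subspaces $W,W'\subseteq\F^k$ of codimension $t$,
\[
|\{i\in S:x_i\in W\}|+|\{i\in S^c:x_i\in W'\}|\le(2^{-t}+\eta/4)n.
\]
\end{enumerate}
Let $\beta$ be the probability that a uniform $X$ is not good for a uniform $S$. With probability $1-o(1)$ both sides have size at least $n/3$, and $\lfloor n/9\rfloor$ random columns fail to span with probability at most $2^{k-\lfloor n/9\rfloor}$. By Hoeffding's inequality and a union bound, (b) fails with probability at most $2^{2Jk+1}e^{-\eta^2n/8}$. So $\beta=o(1)$. Call $\Gamma$ good for $S$ if $\Gamma=\Gamma(X)$ for some $X$ that is good for $S$.

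For a graph $\Delta$, let $\kappa(\Delta)$ be the probability that a uniformly random cut is crossed by every edge of $\Delta$. If $\Delta$ is bipartite with $c$ components, then $\kappa(\Delta)=2^{c-n}$. We claim that if $\Gamma$ is good for $S$, then
\begin{equation}\label{eq:neighbours}
\sum_{\Gamma'\ne\Gamma,\ \Gamma'\sim_S\Gamma}\kappa(\Gamma+\Gamma')\;\le\;\gamma:=2^{2Jk+k-n/4}+2^{k(k+1)/2+k-(1-\eta)n}.
\end{equation}
Note that $\gamma=o(1)$, since $k^2/2\le(1-\eta)^2n$.

To prove the claim, write $\Gamma=\Gamma(X)$ with $X$ good for $S$, and $\Gamma'=\Gamma(Y)$. Let $X_a$ and $Y_a$, for $a=1,2,3$, be the submatrices on the three parts of $S$ from (a). For $a\ne b$ we have $Y_a^TY_b=X_a^TX_b$, a matrix of rank $k$. Its row space is that of both $X_b$ and $Y_b$, so $Y_b=O_bX_b$ for an invertible matrix $O_b$. Substituting gives $O_a^TO_b=I$ for all $a\ne b$. Hence $O_1=O_2=O_3=:O$, and $O^TO=I$. The same argument gives an orthogonal matrix $O'$ for $S^c$.

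It follows that $i\in S$ and $j\in S^c$ are adjacent in $\Delta=\Gamma+\Gamma'$ exactly when
\[
x_i^TBx_j=1,\qquad\text{where }B=O^TO'+I\ne0.
\]
So $\Gamma'$ is determined by $B$. The biadjacency matrix of $\Delta$ has rank at most $k$, so at most $k$ components of $\Delta$ contain an edge. By (a), a vertex $i\in S$ is isolated exactly when $x_i\in\ker B^T$, and a vertex $j\in S^c$ exactly when $x_j\in\ker B$. By (b), there are at most $3n/4$ isolated vertices, and at most $\eta n$ if $\rank B\ge J$. There are at most $2^{2Jk}$ matrices $B$ of rank less than $J$. There are at most $2^{k(k+1)/2}$ orthogonal matrices $O^TO'$, as each column is orthogonal to the earlier, linearly independent, columns. This proves \eqref{eq:neighbours}.

Now let $\Pi_S$ project onto the span of the $\ket{v_\Gamma}$ with $\Gamma$ good for $S$, and put $\tilde\sigma=\Ex_S\Pi_S\sigma_S\Pi_S$. Every $\sigma_S$ has the same diagonal as $\rho$, so $\Ex_S\Tr(\Pi_S\sigma_S)\ge1-\beta$. The gentle measurement lemma states that $\|\tau-\Pi\tau\Pi\|_1\le2\sqrt{1-\Tr(\Pi\tau)}$ for a state $\tau$ and projector $\Pi$ \cite{Wil17}. With concavity, it gives $\|\sigma-\tilde\sigma\|_1\le2\sqrt\beta$.

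The diagonal part of $\tilde\sigma$ is within $\beta$ of $\rho$ in trace norm. The off-diagonal part is $\rho^{1/2}C\rho^{1/2}$, where $C$ has zero diagonal and
\[
C_{\Gamma\Gamma'}=\Pr_S[\Gamma\sim_S\Gamma'\text{ and both are good for }S]\le\kappa(\Gamma+\Gamma')\qquad(\Gamma\ne\Gamma').
\]
By H\"older's inequality, $\|\rho^{1/2}\|_2=1$ and \eqref{eq:neighbours},
\[
\|\rho^{1/2}C\rho^{1/2}\|_1^2\le\sum_{\Gamma\ne\Gamma'}p_\Gamma C_{\Gamma\Gamma'}^2\le\Ex_S\sum_{\Gamma\text{ good for }S}p_\Gamma\sum_{\Gamma'\ne\Gamma,\ \Gamma'\sim_S\Gamma}\kappa(\Gamma+\Gamma')\le\gamma.
\]
Altogether $\|\rho-\sigma\|_1\le2\sqrt\beta+\beta+\sqrt\gamma=o(1)$.
\end{proof}

\section{Concluding Remarks}

We have shown that estimating all the entanglement entropies of an $n$-partite stabiliser state, capped at $r\le n/4$ and to fixed relative accuracy, takes $\Theta(\sqrt n+r)$ copies. This suggests a common explanation for our threshold and that of \cite{JM24}. Both lower bounds hold until the group of symmetries of $k$ copies, acting on one side of a product cut, reaches size $2^{\Theta(n)}$. For general states this is the symmetric group, of order $2^{\Theta(k\log k)}$. For graph states it is the orthogonal group over $\F$, of order $2^{\Theta(k^2)}$.

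Several questions remain. We do not know whether the factor $\log n$ in Theorem~\ref{thm:main}(ii) is needed, or whether $(1+o(1))\sqrt{2n}$ copies suffice to test connectivity of every graph. Our approximate profile can be evaluated efficiently and its zeros can be found efficiently, but we have no efficient way to search it for cuts of small non-zero entropy. Finally, the map $\Theta$ relies on the samples being exact stabilisers, and it would be interesting to know whether the saving survives noise or a few non-Clifford gates.

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{CCMZ15}
\small
\bibitem[AJEB26]{AJEB26} G. Aguilar, S. Jerbi, J. Eisert and L. Bittel. Efficient learning of Clifford disentanglers and typical $t$-doped unitaries with exponentially more $T$ gates. arXiv:2609.27565.
\bibitem[BGW24]{BGW24} A. Bouland, T. Giurgic\u{a}-Tiron and J. Wright. The state hidden subgroup problem and an efficient algorithm for locating unentanglement. arXiv:2410.12706.
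\bibitem[BPP+25]{BPP25} M. Boja\'nczyk, M. Pilipczuk, W. Przybyszewski, M. Soko{\l}owski and G. Stamoulis. Low rank MSO. arXiv:2502.08476.
\bibitem[CCMZ15]{CCMZ15} I. Cascudo, R. Cramer, D. Mirandola and G. Z\'emor. Squares of random linear codes. \emph{IEEE Trans. Inf. Theory} 61, 2015.
\bibitem[DKSS13]{DKSS13} Z. Dvir, S. Kopparty, S. Saraf and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. \emph{SIAM J. Comput.} 42, 2013.
\bibitem[FCY+04]{FCY04} D. Fattal, T. Cubitt, Y. Yamamoto, S. Bravyi and I. Chuang. Entanglement in the stabilizer formalism. arXiv:quant-ph/0406168.
\bibitem[GIKL24]{GIKL24} S. Grewal, V. Iyer, W. Kretschmer and D. Liang. Pseudoentanglement ain't cheap. arXiv:2404.00126.
\bibitem[Hau26]{Hau26} T. Haug. Efficient learning of Clifford-scrambled product states. arXiv:2609.27128.
\bibitem[Hau69]{Hau69} M. Hautus. Controllability and observability conditions of linear autonomous systems. \emph{Indag. Math.} 31, 1969.
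\bibitem[HEB04]{HEB04} M. Hein, J. Eisert and H. Briegel. Multiparty entanglement in graph states. \emph{Phys. Rev. A} 69, 062311, 2004.
\bibitem[HEC25]{HEC25} M. Hinsche, J. Eisert and J. Carrasco. The abelian state hidden subgroup problem: learning stabilizer groups and beyond. arXiv:2505.15770.
\bibitem[HLM17]{HLM17} A. Harrow, C. Lin and A. Montanaro. Sequential measurements, disturbance and property testing. \emph{SODA}, 2017.
\bibitem[HM13]{HM13} A. Harrow and A. Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{J. ACM} 60, 2013.
\bibitem[JM24]{JM24} B. Jones and A. Montanaro. Testing multipartite productness is easier than testing bipartite productness. arXiv:2406.16827.
\bibitem[KKM79]{KKM79} T. Kailath, S.-Y. Kung and M. Morf. Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.} 68, 1979.
\bibitem[KNP05]{KNP05} P. Koiran, V. Nesme and N. Portier. A quantum lower bound for the query complexity of Simon's problem. \emph{ICALP}, 2005.
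\bibitem[LCEB26]{LCEB26} Y. Liu, J. Carrasco, J. Eisert and A. Bellante. The power of oracle access: optimal sample and query complexity of the abelian state hidden subgroup problem. arXiv:2609.35656.
\bibitem[Mon17]{Mon17} A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012.
\bibitem[MS22]{MS22} A. Montanaro and C. Shao. Quantum algorithms for learning a hidden graph and beyond. arXiv:2011.08611.
\bibitem[OS26]{OS26} S. Oum and M. Soko{\l}owski. Polynomial-size encoding of all cuts of small value in integer-valued symmetric submodular functions. arXiv:2603.10710.
\bibitem[VDD04]{VDD04} M. Van den Nest, J. Dehaene and B. De Moor. Graphical description of the action of local Clifford transformations on graph states. \emph{Phys. Rev. A} 69, 022316, 2004.
\bibitem[Wil17]{Wil17} M. Wilde. \emph{Quantum Information Theory}, second edition. Cambridge University Press, 2017.
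\end{thebibliography}

\appendix
\section{Additional Proofs}

\subsection{Proof of Fact~\ref{fact:random}}\label{app:random}

\begin{proof}
(i) Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, there are at most $4\cdot2^{t(a-t)}$ subspaces of $\F^a$ of dimension $t$. Each contains all $b$ columns with probability $2^{-b(a-t)}$.

(ii) The preimage of a proper subspace of $W$ is a proper subspace of $L$. So while the images span a subspace of codimension $c>0$, the next sample lowers $c$ with probability at least $\frac12$. Consider the variable equal to $2^c$ if $c>0$, and to $0$ otherwise. It starts at no more than $2^w$, and each sample multiplies its expectation by at most $\frac34$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Fact~\ref{fact:cover}}\label{app:cover}

\begin{proof}
By strong subadditivity, $E$ is submodular. For disjoint $A,B\subseteq[n]$, let $\mathcal L(A,B)$ be the family of minimisers of $E(X)$ subject to $A\subseteq X\subseteq B^c$. By submodularity it is closed under unions and intersections, so it has a least member $C$. Let $Q(A,B)$ consist of the unions of $C$ with any collection of minimal members of $\mathcal L(A,B)\setminus\{C\}$. Any two of these minimal members intersect in $C$, so $Q(A,B)$ is an affine subspace, and $E$ is constant on it. It therefore suffices to show that each cut $S$ with $E(S)=e$ lies in some $Q(A,B)$ with $|A|\le3e$ and $|B|\le e$.

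Every stabiliser state is equivalent to a graph state under single-qubit unitaries \cite{VDD04}. The block of its adjacency matrix across $S$ has a non-singular $e\times e$ submatrix. Let $A_0\subseteq S$ and $B\subseteq S^c$ be the parties holding its rows and columns. Every $X$ with $A_0\subseteq X\subseteq B^c$ then has $E(X)\ge e$, so $S\in\mathcal L:=\mathcal L(A_0,B)$. Let $C_0$ be the least member of $\mathcal L$. We may assume that $S\ne C_0$.

Let $S\setminus P_1,\dots,S\setminus P_p$ be the maximal members of $\mathcal L$ strictly contained in $S$, with $P_i\subseteq S$. Any member $X\subseteq S$ either contains or avoids each $P_i$, because $X\cup(S\setminus P_i)\in\mathcal L$. In particular the $P_i$ are disjoint. Put $T=\bigcup_iP_i$ and $S^-=S\setminus T$. Taking intersections shows that $S^-$ and each $S^-\cup P_i$ belong to $\mathcal L$. For $b\in T$, let $C(b)$ be the least member of $\mathcal L$ containing $b$. The union of the $C(b)$ is a member contained in $S$ but in no $S\setminus P_i$, so it equals $S$.

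Starting from $j=0$, and while $C_j\not\supseteq S^-$, choose $a\in S^-\setminus C_j$ and $b_{j+1}\in T$ with $a\in C(b_{j+1})$, and set $C_{j+1}=C_j\cup C(b_{j+1})$. The set $(T\cup C_j)\cap C_{j+1}$ lies between $A_0$ and $S$, and contains $b_{j+1}$ but not $a$. So it is not in $\mathcal L$, and its entropy is at least $e+1$. Since $E(C_{j+1})=e$, submodularity gives
\[
e\le E(T\cup C_{j+1})\le E(T\cup C_j)-1.
\]
Initially $E(T\cup C_0)=E(S+S^-+C_0)\le3e$, so the process stops at some $j\le2e$.

Let $A=A_0\cup\{b_1,\dots,b_j\}$. The least member of $\mathcal L(A,B)$ is $C_j$, which is the union of $S^-$ and some of the $P_i$. For each remaining $P_i$, the set $C_j\cup P_i$ is a minimal member of $\mathcal L(A,B)\setminus\{C_j\}$. Hence $S\in Q(A,B)$.
\end{proof}

\subsection{Proof of Fact~\ref{fact:poly}}\label{app:poly}

\begin{proof}
Write $P=\sum_{i=0}^dP(2^{-i})\ell_i$ in the Lagrange basis for the nodes $1,2^{-1},\dots,2^{-d}$. Then
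\[
|\ell_i(0)|=\prod_{j\ne i}\frac1{|2^{j-i}-1|}<4,\qquad\frac{\ell_i(x)}{\ell_i(0)}=\prod_{j\ne i}(1-2^jx)\in[1-2^{d+1}x,\,1]
\]
for $0\le x\le2^{-d}$. So $|\ell_i(x)-\ell_i(0)|\le4\cdot2^{d+1}x$, and we sum over $i$.
\end{proof}

\subsection{Proof of Fact~\ref{fact:extension}}\label{app:extension}

\begin{proof}
This is a standard consequence of the Schwartz--Zippel lemma with multiplicities \cite{DKSS13}: a non-zero polynomial of degree $w$ in $d$ variables over $\F$ vanishes to order at most $w/2$ on average over the points of $\F^d$.

Let the matrices be $A_1,\dots,A_d$, and suppose that some combination over an extension field has rank $w>t$. Then some $w\times w$ minor $f(y)$ of $\sum_jy_jA_j$ is a non-zero polynomial of degree $w$. At any $y^0\in\F^d$ the corresponding submatrix has rank at most $t$. Expanding $f(y^0+y)$ by linearity in the columns, every non-zero term therefore has degree at least $w-t$ in $y$. So $f$ vanishes to order at least $w-t$ at every point of $\F^d$. Hence $w-t\le w/2$, that is, $w\le2t$.
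\end{proof}

\end{document}
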